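# On the Stochastic Complexity of Almost Realizable Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner may choose the temperature that minimizes the stochastic complexity of the sample at hand. We ask what this choice reveals about the realizability of the rule, for a perceptron with $d$ Gaussian inputs and $n\sim\alpha d$ examples. The answer is governed by the overlap $q(\alpha)$ of the noiseless problem. Randomly placed exceptions to a rule become visible in the code length once their number exceeds $n^{\min(1/2,\,1-q)+o(1)}$, although the training error is still zero. Below this number no test can detect them. When $q>1/2$, that is for $\alpha>\alpha_c\approx1.04$, we also show that a sample with no exceptions is compressed best at zero temperature with limiting probability exactly $q$. Otherwise its optimal inverse temperature is $(q+o(1))\log n$.

**Keywords:** stochastic complexity, perceptron, realizability, stable laws

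## 1. Introduction

We study the temperature that gives the shortest description of one particular training sample. Meir & Merhav (1995) asked which inverse temperature $\beta$ is best for compression on average. For large samples they obtained $\beta=\log((1-\lambda_{\min})/\lambda_{\min})$, where $\lambda_{\min}$ is the least expected error in the hypothesis class. This is infinite exactly when the rule is realizable. A learner does not know $\lambda_{\min}$, but can minimize the observed code length and read the outcome as a verdict on realizability. How many exceptions must a rule have before the code length reveals them? And how often does a rule with no exceptions prefer a positive temperature?

Work on description length with a fitted noise level has mainly concerned the consistency of the resulting predictions (Grünwald & Langford, 2007; Zhu, et al., 2026). Whether halfspaces fit the data has been studied as a problem of testing and estimation by Balcan, et al. (2012), Kong & Valiant (2018) and Harms (2019), with the emphasis on samples much smaller than $d$. The statistics used there for isotropic inputs are quadratic in the labels, and their resolution is of order $n^{-1/2}$ when $n$ is proportional to $d$. We know of no earlier result that detects label noise below this level in the proportional regime, or that locates the true threshold.

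The closest results concern mixtures of known distributions with independent observations. If the true mixing weight is zero, its maximum likelihood estimate vanishes with limiting probability $1/2$ in regular problems (Chernoff, 1954). Battey, et al. (2024) showed that this probability is $1/\kappa$ if the density ratio is attracted to a stable law of index $\kappa$. Detection thresholds for sparse Gaussian mixtures with unequal variances are due to Cai, et al. (2011). In these problems the likelihood is a product and is log-concave in the mixing weight. Neither property is available to us, since all the labels are coupled through an unknown vector whose dimension is proportional to $n$.

We show that the smallest detectable rate of exceptions is $n^{-\max(1/2,q)+o(1)}$, and that the stochastic complexity attains it (Theorem 1). Here $q$ is the overlap computed by Györgyi & Tishby (1990). The level $n^{-1/2}$ is thus beaten by a power of $n$ as soon as $\alpha>\alpha_c\approx1.04$. In this range we prove that zero temperature is optimal for a realizable sample with probability tending to $q$ (Theorem 2). For $\alpha\le\alpha_c$ we obtain the threshold but not the probability.

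Section 2 defines the model. Section 3 introduces the leave-one-out odds of the labels, and section 4 finds their distribution. Section 5 studies their sum, which gives the slope of the stochastic complexity at zero temperature. The two theorems are proved in sections 6 and 7 and discussed in section 8. Two general tools are proved in the appendices.

## 2. Definitions and Models

The inputs $x_1,\dots,x_n$ are independent $N(0,I_d/d)$ vectors, and $d\to\infty$ with $n/d\to\alpha\in(0,\infty)$. The hypotheses are the perceptrons $\operatorname{sgn}(w\cdot x)$, with prior $\gamma=N(0,I_d)$. A teacher $w_0$ is drawn from $\gamma$. The labels $y=(y_1,\dots,y_n)$ are obtained by reversing each $\operatorname{sgn}(w_0\cdot x_i)$ independently with probability $\epsilon\le1/2$.

We denote this law by $\Pr_\epsilon$. It also describes a deterministic unrealizable rule with $\lambda_{\min}=\epsilon$, whose exceptions are decided by one further, hidden input. We write $\Pr^K$ for the law under which exactly the labels in a fixed set $K$ are reversed. Unless stated otherwise, probabilities and expectations refer to $\Pr_0$.

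Let $\Lambda(y,w)$ be the number of training errors of $w$. The stochastic complexity at inverse temperature $\beta\in[0,\infty]$ is

$$L(\beta)=-\log P_\theta(y),\qquad P_\theta(y)=\int d\gamma(w)\,\theta^{\Lambda(y,w)}(1-\theta)^{n-\Lambda(y,w)},\qquad \theta=\frac1{1+e^\beta}. \tag{1}$$

Note that $P_\epsilon$ is the law of the labels given the inputs under $\Pr_\epsilon$. In particular $V(y)=P_0(y)$ is the prior volume of the cone of consistent hypotheses. Let $\hat\beta$ be the largest minimizer of $L$, and let

$$\Gamma=L(\infty)-L(\hat\beta)$$

be the code length saved by allowing a positive temperature. By rotational symmetry, the laws of $\hat\beta$ and $\Gamma$ are the same for every fixed teacher.

Let $G$ be a standard normal variable, with density $\phi$ and distribution function $\Phi$. Put $h=\phi/\Phi$ and $R(s)=\Phi(-s)/\Phi(s)$. Define $q\in(0,1)$ and $\rho$ by

$$\alpha=\Psi(q):=\sqrt{\frac{\pi}{2(1-q)}}\;\frac{q}{E\,h(\sqrt q\,G)},\qquad \rho=\max(1/2,q). \tag{2}$$

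The solution is unique. Indeed, $uh'(u)-h(u)=-h(u)\,E[(u+G)^2\mid u+G>0]<0$, so $Eh(\sqrt qG)/\sqrt q$ decreases in $q$. Hence $\Psi$ increases from $0$ to $\infty$. We set $\alpha_c=\Psi(1/2)\approx1.04$.

Throughout, $\ell=\log d$, and $c,C$ denote positive constants independent of $d$. We write $\tilde O(t)$ for $O(t\ell^C)$, and $A\simeq B$ for $A=B(1+\tilde O(d^{-1/2}))$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $O(d^{-k})$ for every $k$, uniformly in the indices and sets involved. Polynomially many such events can be intersected. Their complements can be ignored in expectations of quantities with polynomially bounded second moments.

## 3. The Leave-One-Out Framework

We use the cavity method together with convexity, as in Talagrand (2011). Let $\mu$ be $\gamma$ conditioned on a convex set. Write $m$ for its mean and $\sigma^2=\mu(\|w-m\|^2)/d$. It is standard (Ledoux, 2001) that every 1-Lipschitz function $F$ satisfies $\mu(e^{t(F-\mu F)})\le e^{t^2/2}$. Consequently

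$$\operatorname{Var}_\mu F\le1,\qquad \mu(|F-\mu F|>t)\le2e^{-t^2/2}. \tag{3}$$

By Jensen's inequality, every probability measure $\nu\le e^A\mu$ also satisfies

$$|\nu F-\mu F|\le\sqrt{2A}. \tag{4}$$

Call $\mu$ *wide* if the convex set has prior volume at least $8^{-n}$. In that case $\|m\|\le C\sqrt d$ by (4) applied to $\gamma$, and $\sigma\le1$ by (3). Moreover $\sigma\ge c$, because the ball of radius $\sigma\sqrt{2d}$ around $m$ has $\mu$-mass at least $1/2$ and $\gamma$-mass at most $(2e\sigma^2)^{d/2}$.

The following lemma is a tail-sensitive statement about random projections, of the kind studied by Sodin (2007). We need the precise error rate, and give a proof in Appendix A.

**LEMMA 1.** *Let $\mu$ be wide, let $\nu\le e^{\ell^3}\mu$ be a probability measure, and let $x\sim N(0,I_d/d)$. Then w.o.p., for both signs and all $|t|\le1$,*

$$\nu(\pm w\cdot x>-t)\simeq\Phi\big((\pm m\cdot x+t)/\sigma\big)\ge e^{-C\ell^2}.$$

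From now on $\mu_J$ denotes $\gamma$ conditioned on consistency with the examples outside $J$, and $m_J,\sigma_J$ are its parameters. The subscript is omitted when $J$ is empty. Let $y^i$ be $y$ with its $i$th label reversed. The *odds* against that label, given the other examples, are

$$r_i=\frac{V(y^i)}{V(y)}=\frac{\mu_i(y_iw\cdot x_i<0)}{\mu_i(y_iw\cdot x_i>0)}.$$

We write $r_i^j$ for the same odds computed without example $j$. Differentiating (1) gives

$$S:=\frac{\partial}{\partial\theta}\log P_\theta(y)\Big|_{\theta=0}=\sum_{i=1}^n(r_i-1). \tag{5}$$

**LEMMA 2.** *Let $|K|\le n/\ell^3$. The following hold w.o.p. under $\Pr^K$, for the sample or for any fixed subsample.*

1. *$V(y)\ge8^{-n}$, and $\mu_J\le e^{C\ell^2|K|}\mu_K$ for all $J\subset K$.*
2. *$r_i\simeq R(s_i)$, where $s_i=y_im_i\cdot x_i/\sigma_i$.*
3. *For $j\ne i$, deleting example $j$ or reversing its label multiplies $r_i$ by $1+\tilde O(d^{-1/2})$.*

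**PROOF.** Given the inputs, the probability of the labels outside $K$ equals the volume of their cone. There are at most $2^n$ label vectors, so this volume is below $4^{-n}$ with probability at most $2^{-n}$. Add the examples of $K$ one at a time. As long as the volume is at least $8^{-n}$, Lemma 1 shows that each one retains a fraction $e^{-C\ell^2}$ of it. Since $\ell^2|K|=o(n)$, part 1 follows.

Part 2 is Lemma 1 for $\mu_i$ and $x_i$. For part 3, apply Lemma 1 to $\mu_{\{i,j\}}$ and $x_i$. Take for $\nu$ this measure and its conditionings on $w\cdot x_j>0$ and on $w\cdot x_j<0$. All three are w.o.p. at most $e^{C\ell^2}\mu_{\{i,j\}}$, so they give the same odds up to the stated factor. □

## 4. The Thermodynamic Limit

The limiting overlap was established rigorously by Barbier, et al. (2019). We need polynomial concentration as well, and the limit can be recovered along the way. Put $q_d=E\|m\|^2/d$.

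**LEMMA 3.** *W.o.p., each of $\|m\|^2/d$, $w_0\cdot m/d$ and $1-\sigma^2$ equals $q_d+O(d^{-1/3})$. The same holds with $m_j,\sigma_j$ in place of $m,\sigma$. Moreover $q_d\to q$.*

**PROOF.** Let $F(w)=m_j\cdot(w-m_j)/\sqrt d$, and let $\bar F$ be $F$ clipped to $[-\ell^2,\ell^2]$. Let $\nu$ be proportional to $(2\ell^2+\bar F)\mu_j$, so that $\nu\le3\mu_j$. For the halfspace $H=\{y_jw\cdot x_j>0\}$, Lemma 1 gives w.o.p.

$$\frac{2\ell^2+\mu\bar F}{2\ell^2+\mu_j\bar F}=\frac{\nu(H)}{\mu_j(H)}\simeq1.$$

Clipping changes either mean by at most $e^{-c\ell^4}$, by (3) and $\mu\le e^{C\ell^2}\mu_j$. As $\mu_jF=0$, we get $\mu F=\tilde O(d^{-1/2})$. Also $\|m-m_j\|\le C\ell$ by (4). Thus w.o.p.

$$\|m\|^2-\|m_j\|^2=2\sqrt d\,\mu F+\|m-m_j\|^2=\tilde O(1).$$

Since $m$ and $m_j$ are conditional expectations of $w_0$, their moments are polynomially bounded, and this estimate holds in every $L^p$.

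Given $w_0$, the examples are independent, and the law of $\|m\|$ does not depend on $w_0$. The martingale obtained by revealing the examples in turn therefore has increments $\tilde O(1)$ in $L^p$. By Burkholder's inequality, $\|m\|^2-dq_d$ is $\tilde O(\sqrt d)$ in every $L^p$. Markov's inequality gives the claim for $\|m\|^2$, and hence for $\|m_j\|^2$.

Given the sample, $w_0$ has law $\mu$. By (3), w.o.p. $m\cdot(w_0-m)=\tilde O(\sqrt d)$ and $\|w_0-m\|^2=\sigma^2d+\tilde O(\sqrt d)$. Together with $\|w_0\|^2=d+\tilde O(\sqrt d)$, this gives the other two estimates. The same argument applies to $\mu_j$. In particular $q_d\le1-c$.

To identify the limit, put $z_i=w_0\cdot x_i$ and $H_i(t)=\log\mu_i(y_iw\cdot x_i>-t)$. Translate the cone of consistent hypotheses by $-tw_0$. Differentiating its log-volume at $t=0$, first through the Gaussian density and then through the constraints, gives

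$$w_0\cdot m=\sum_i|z_i|H_i'(0). \tag{6}$$

The function $H_i$ is concave, because marginals of $\mu_i$ are log-concave. By Lemma 1 it is within $\tilde O(d^{-1/2})$ of $\log\Phi(s_i+t/\sigma_i)$ on $[-1,1]$. The latter function has bounded second derivative, so $H_i'(0)=h(s_i)/\sigma_i+\tilde O(d^{-1/4})$.

Consider a subsequence along which $q_d\to q'$. Then $(z_i,\,m_i\cdot x_i)/\sigma_i$ converges in law to $(s+G,s)$, where $s\sim N(0,q'/(1-q'))$ is independent of $G$. The bounds $h(u)\le1+|u|$ and $\sigma_i\ge c$ allow us to take expectations in (6) and pass to the limit:

$$q'=\alpha E\sum_{\pm}h(\pm s)\big[\pm s\Phi(\pm s)+\phi(s)\big]=2\alpha E[\phi(s)h(s)]=\alpha\sqrt{\frac{2(1-q')}{\pi}}\,Eh(\sqrt{q'}G).$$

Hence $q'>0$ and $\Psi(q')=\alpha$. □

Put $\tau^2=q_d/(1-q_d)$. Let $s^*$ have density $2\Phi(s)\phi(s/\tau)/\tau$, and let $r^*=R(s^*)$. As $s\to\infty$, the logarithmic derivative of the density of $-s^*$ is $-s/q_d+O(1/s)$, and that of $R(-s)$ is $s+O(1/s)$. Therefore

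$$-t\frac{d}{dt}\log\Pr(r^*>t)\to\frac1q\qquad(t,d\to\infty). \tag{7}$$

If $b$ is a fixed positive power of $n$, it follows that

$$\Pr(r^*>b)=b^{-1/q+o(1)},\qquad E[r^*;r^*>b]=b^{1-1/q+o(1)},\qquad E\min(r^*,b)^2\le b^{(2-1/q)_++o(1)}. \tag{8}$$

Let $\mathcal F_i$ be generated by the examples other than the $i$th, and put

$$\kappa_i(b)=1-E[\min(r_i,b)\mid\mathcal F_i].$$

**LEMMA 4.** *For each $i$ there is a copy $r_i^*$ of $r^*$, independent of $\mathcal F_i$, such that $r_i=r_i^*(1+O(d^{-1/4}))$ w.o.p. If $b$ is a fixed positive power of $n$, then*

$$E(r_i-b)_+\le E\kappa_i(b),\qquad E\big|\kappa_i(b)-E(r^*-b)_+\big|\le d^{-1/4}b^{1-1/q+o(1)}.$$

**PROOF.** Let $G_1,G_2$ be the coordinates of $\sqrt d\,x_i$ along $w_0$ and along the part of $m_i$ orthogonal to $w_0$. They are independent standard normal variables, independent of $\mathcal F_i$, and $y_i=\operatorname{sgn}G_1$. By Lemma 3, $s_i$ is w.o.p. within $\tilde O(d^{-1/3})$ of

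$$\operatorname{sgn}(G_1)\,\frac{q_dG_1+\sqrt{q_d(1-q_d)}\,G_2}{\sqrt{1-q_d}},$$

which has the law of $s^*$. Since $(\log R)'(s)=O(1+|s|)$, Lemma 2 gives the first claim.

Given $\mathcal F_i$ and $x_i$, the label equals $\pm1$ with probability $p_\pm=\mu_i(\pm w\cdot x_i>0)$, and then $r_i=p_\mp/p_\pm$. Thus $E[r_i\mid\mathcal F_i]\le1$, which proves the first inequality. Furthermore

$$\kappa_i(b)=1-E\Big[\sum_\pm\min(p_\mp,bp_\pm)\,\Big|\,\mathcal F_i\Big]=E\Big[\sum_\pm\big(1-(b+1)p_\pm\big)_+\,\Big|\,\mathcal F_i\Big]. \tag{9}$$

Take $G=\sqrt d\,m_i\cdot x_i/\|m_i\|$. Replacing $p_\pm$ by $\Phi(\pm\tau G)$ in the last expression gives exactly $E(r^*-b)_+$. By Lemmas 1 and 3, the replacement has relative error $O(d^{-1/4})$ w.o.p. The two integrands then differ by $O(d^{-1/4})$, and both vanish unless $\Phi(-\tau|G|)\le2/b$. This event has probability $b^{1-1/q+o(1)}$. □

## 5. Bounds on the Slope at Zero Temperature

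For any $b$ we can split the slope (5) as

$$S=D(b)+\sum_i(r_i-b)_+-\sum_i\kappa_i(b), \tag{10}$$

where $D(b)=\sum_if_i$ and $f_i=\min(r_i,b)-E[\min(r_i,b)\mid\mathcal F_i]$. We bound $D(b)$ by a stability argument in the spirit of Bousquet & Elisseeff (2002).

**LEMMA 5.** *If $b$ is a fixed positive power of $n$, then $ED(b)^2\le n^{1+o(1)}b^{(2-1/q)_+}$. Consequently $E|S|\le n^{\rho+o(1)}$.*

**PROOF.** Let $f_i^j$ be the analogue of $f_i$ for the sample without example $j$. Since $f_j^i$ is $\mathcal F_i$-measurable, $Ef_if_j^i=0$, and likewise $Ef_i^jf_j=0$. Given $w_0$ and the remaining $n-2$ examples, $f_i^j$ and $f_j^i$ are independent and identically distributed, so $Ef_i^jf_j^i\ge0$. Hence

$$Ef_if_j\le E(f_i-f_i^j)(f_j-f_j^i)\le E(f_i-f_i^j)^2.$$

By Lemma 2 and its proof, deleting example $j$ changes $\min(r_i,b)$ and both $p_\pm$ by relative amounts $\tilde O(d^{-1/2})$ w.o.p. The first sum in (9) is at most one. Thus the last expectation is $\tilde O(d^{-1})(1+E\min(r_i,b)^2)$. Summing over $i,j$, including the diagonal terms, and using Lemma 4 and (8) proves the first claim.

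For the second, take $b=n^q$. Each of the two nonnegative sums in (10) then has expectation at most $n^{q+o(1)}$. □

For the rest of this section suppose that $q>1/2$, and fix $0<\eta<(q-1/2)/8$. Define $a$ by $n\Pr(r^*>a)=1$, so that $a=n^{q+o(1)}$. With $b=n^{q-\eta}$ and $b'=n^{q+\eta}$, put

$$X(r)=\frac{(\min(r,b')-b)_+}{a},\qquad W(r)=\frac{\min(r,b')}{a}\,1\{r>b/2\},$$

$$T=\sum_iX(r_i),\qquad \bar T=nEX(r^*).$$

For large $d$ we have

$$X\le W\le n^{2\eta},\qquad |X(r')-X(r)|\le\delta W(r)\quad\text{if }|r'/r-1|\le\delta\le1/2. \tag{11}$$

By (8) and Lemmas 2 and 4, we also have

$$nEW(r)\le n^{\eta(1/q-1)+o(1)}\le n^\eta\qquad\text{for }r=r^*,\ r_i,\ r_i^j. \tag{12}$$

**LEMMA 6.** *We have $E|S/a-(T-\bar T)|\to0$ and $ET^2=O(n^{3\eta})$. The variable $S/a$ converges in law to the centered stable variable $Z$ of index $1/q$ with*

$$\log Ee^{\mathrm iuZ}=\int_0^\infty \mathrm iu\,(e^{\mathrm iux}-1)\,x^{-1/q}\,dx. \tag{13}$$

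**PROOF.** By (10),

$$S-a(T-\bar T)=D(b)-\sum_i\big[\kappa_i(b)-E(r^*-b)_+\big]+\sum_i\big[(r_i-b')_+-E(r^*-b')_+\big].$$

By Lemmas 4 and 5, the three terms have $L^1$ norms at most $n^{q+o(1)}$ times

$$n^{-\eta(1-1/(2q))},\qquad n^{\eta-1/4},\qquad n^{-\eta(1/q-1)},$$

respectively. This proves the first claim.

Put $T'=\sum_{j\ge2}X(r_j^1)$ and $U=\sum_{j\ge2}W(r_j^1)\ge T'$. These are independent of $X^*=X(r_1^*)$ and $W^*=W(r_1^*)$. With $\omega=Cd^{-1/4}$, (11) gives w.o.p.

$$|X(r_1)-X^*|\le\omega W^*,\qquad |T-X^*-T'|\le\omega(W^*+U).$$

By (11) and (12), $nE[W^*(W^*+U)]=O(n^{3\eta})$. Hence $ET^2=nE[X(r_1)T]=O(n^{3\eta})$.

For the limit law we use a differential equation, following Tikhomirov (1980). Let $\chi(u)=Ee^{\mathrm iuT}$ and $\lambda(u)=nE(e^{\mathrm iuX^*}-1)$. The same estimates give, uniformly for bounded $u$,

$$\chi'(u)=\mathrm inE[X(r_1)e^{\mathrm iuT}]=\lambda'(u)Ee^{\mathrm iuT'}+O(\omega n^{3\eta})=\lambda'(u)\chi(u)+o(1). \tag{14}$$

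On the other hand,

$$\lambda(u)-\mathrm iu\bar T=\int_0^\infty\mathrm iu\,(e^{\mathrm iux}-1)\,n\Pr(X^*>x)\,dx.$$

By (7), $n\Pr(X^*>x)$ tends to $x^{-1/q}$. For any fixed small $\delta>0$ it is eventually bounded by $\max(x^{-1/q-\delta},x^{-1/q+\delta})$. As $1<1/q<2$, the integral converges to (13), locally uniformly in $u$. In particular $|e^{-\lambda}|$ is locally bounded, so (14) gives $\chi e^{-\lambda}\to1$. Thus $T-\bar T$, and with it $S/a$, converges in law to $Z$. □

A centered stable law of index $\kappa\in(1,2)$ with no negative jumps has a density and gives mass $1/\kappa$ to the negative half-line (Zolotarev, 1986; see also Battey, et al., 2024, section 4). Therefore

$$\Pr_0(S<0)\to q. \tag{15}$$

## 6. On the Detection of Unrealizable Rules

We return to arbitrary $\alpha$. For fixed inputs, consider the Markov chain that reverses each label at rate one. Its generator $\mathcal NF(y)=\sum_i[F(y^i)-F(y)]$ is symmetric. With $\theta(t)=(1-e^{-2t})/2$,

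$$P_{\theta(t)}=e^{t\mathcal N}V=V+\int_0^te^{s\mathcal N}\mathcal NV\,ds. \tag{16}$$

Let $\|F\|_1$ be the expectation of $\sum_y|F(y)|$ over the inputs. Where $V>0$ we have $\mathcal NV=VS$. The rest of $\mathcal NV$ has norm $\sum_i\Pr_0(r_i=0)$, which is $o(1)$ by Lemma 2. The semigroup is positive and preserves sums, so Lemma 5 yields

$$\Big\|\sup_{\theta\le\epsilon}|P_\theta-V|\Big\|_1\le\epsilon\,n^{\rho+o(1)}\qquad(\epsilon\le1/4). \tag{17}$$

The next lemma shows that the exponent is sharp.

**LEMMA 7.** *Let $\eta>0$ be small and $\epsilon_0=n^{-\rho+\eta}$. There is a set $\mathcal A$ of samples such that $\Pr_0(\mathcal A^c)\le n^{-\eta}$ for large $d$, while $\mathcal A^c$ holds w.o.p. under $\Pr_\epsilon$, uniformly in $\epsilon\in[\epsilon_0,1/2]$. Moreover,*

$$\Pr_0\big(P_\theta(y)\ge V(y)\text{ for some }\theta\in[\epsilon_0,1/2]\big)\to0. \tag{18}$$

**PROOF.** Split $\sum_iy_ix_i$ into its component along $w_0$, which is a sum of independent sub-Gaussian terms, and its orthogonal part, which is Gaussian. This gives, w.o.p. under $\Pr_\epsilon$,

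$$Q:=\frac d{n^2}\Big\|\sum_iy_ix_i\Big\|^2-\frac dn=\frac2\pi(1-2\epsilon)^2+O(\ell/\sqrt n).$$

The condition $Q>2/\pi-\ell^2/\sqrt n$ thus holds w.o.p. if $\epsilon=0$, and fails w.o.p. if $\epsilon\ge\ell^3/\sqrt n$. For $q\le1/2$ we let it define $\mathcal A$.

For $q>1/2$ we take $\eta$ as in section 5, and require in addition that $V(y)>0$ and $\max_ir_i<n^{q+\eta}$. Under $\Pr_0$ this fails with probability at most $n^{-\eta/q+o(1)}$, by (8) and Lemma 4.

It remains to treat $\epsilon_0\le\epsilon\le\ell^3/\sqrt n$. Condition on the set $K$ of reversed labels. W.o.p. $n\epsilon_0/2\le|K|\le n/\ell^3$, and we fix $J\subset K$ of size $\lfloor n\epsilon_0/2\rfloor$. Lemma 3 applies to the noiseless sample outside $K$, and $\mu_J\le e^{o(d)}\mu_K$ by Lemma 2. Apply (4) to linear functions and to $\|w-m_K\|$, and use the variance bound in (3). We find that $\|m_J\|^2/d$, $w_0\cdot m_J/d$ and $1-\sigma_J^2$ all equal $q+o(1)$ w.o.p.

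Choose $s$ with $R(-s)=2n^{q+\eta}$, so that $s^2\sim2(q+\eta)\log n$. Given $w_0$ and the examples outside $J$, the events

$$\{w_0\cdot x_i>0,\ m_J\cdot x_i>s\sigma_J\},\qquad i\in J,$$

are independent. Since $w_0\cdot m_J>0$, each has probability at least

$$\tfrac12\Phi\big(-s\sigma_J\sqrt d/\|m_J\|\big)=n^{-(q+\eta)(1-q)/q+o(1)}.$$

The expected number that occur is at least $n^{\eta(2q-1)/q-o(1)}$, so w.o.p. one of them does. For that $i$ we have $y_i=-1$. By Lemma 1, its odds given the examples outside $J$ are at least $(2-o(1))n^{q+\eta}$. Restore the other members of $J$ one at a time. By Lemma 2 this multiplies the odds by $1+\tilde O(|J|/\sqrt d)=1+o(1)$. Hence the sample lies outside $\mathcal A$.

Finally, if $\theta\le\theta'\le\min(\theta+1/n,1/2)$, then $P_{\theta'}\ge(1-2/n)^nP_\theta\ge P_\theta/10$. The probability in (18) is therefore at most $\Pr_0(\mathcal A^c)+10\sum_{\theta'}\Pr_{\theta'}(\mathcal A)$, where $\theta'$ runs over a grid of at most $n$ points in $[\epsilon_0,1/2]$. This tends to zero. □

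**THEOREM 1.** *Let $\alpha>0$, $\rho=\max(1/2,q(\alpha))$ and $\eta>0$.*

1. *If $\epsilon\le n^{-\rho-\eta}$, the total variation distance between the laws of the sample under $\Pr_0$ and $\Pr_\epsilon$ tends to zero, and $\Gamma/\log n\to0$ in probability under both.*
2. *If $n^{-\rho+\eta}\le\epsilon\le1/2$, this distance tends to one, and $\Pr_\epsilon(\Gamma\ge c\log n)\to1$ for some $c=c(\alpha,\eta)>0$.*

**PROOF.** The statements on total variation follow from (17) and Lemma 7. For every small $\eta'>0$, (17), Markov's inequality and (18) show that $\sup_\theta P_\theta/V\le n^{2\eta'}$ with $\Pr_0$-probability tending to one. This completes part 1.

For part 2 we may decrease $\eta$ until Lemma 7 applies. Then

$$\Pr_\epsilon\big(P_\epsilon(y)\le n^{\eta/2}V(y)\big)\le\Pr_\epsilon(\mathcal A)+n^{\eta/2}\Pr_0(\mathcal A^c)\to0,$$

and $\Gamma\ge\log(P_\epsilon(y)/V(y))$. □

The theorem also gives a sample complexity with its constant. Noise of rate $d^{-v}$, with $1/2<v<1$, can be detected from $\alpha d$ examples if $\alpha>\Psi(v)$, and cannot if $\alpha<\Psi(v)$. The minimal training error gives no warning at these rates. By Lemma 2 it is w.o.p. zero for all $\epsilon\le1/(2\ell^3)$.

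## 7. On the Optimal Temperature for a Realizable Sample

Under $\Pr_0$ the average of $L(\beta)-L(\infty)$ is a relative entropy, so zero temperature is always best on average. For an individual sample, (15) gives the probability that it is a *local* optimum. Passing to the global optimum takes more work, since we have no convexity of the code length in $\theta$.

The idea is that reversing a few labels may create large odds but is unlikely to destroy them. Noise therefore rarely carries a sample with $S>0$ into the region where $S$ is substantially negative. The following maximal inequality turns this into a statement about all temperatures at once. Its proof, in Appendix B, uses the filling scheme of Chacon & Ornstein (1960).

**LEMMA 8.** *Let $F$ be a real function on $\{\pm1\}^n$, let $A\subset\{\pm1\}^n$, and let $t>0$. Let $B$ be the set of $y$ for which $\int_0^se^{u\mathcal N}F(y)\,du>0$ for some $s\le t$. Let $\psi(y)$ be the probability that the chain started at $y$ visits $A$ during $[0,t]$. Then*

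$$\sum_{y\in A\cap B}F_-(y)\le\sum_yF_+(y)\psi(y).$$

**THEOREM 2.** *Let $\alpha>\alpha_c$ and let the rule be realizable. Then*

$$\lim_{d\to\infty}\Pr_0(\hat\beta=\infty)=q(\alpha).$$

*Conditionally on $\hat\beta<\infty$, the ratio $\hat\beta/\log n$ tends to $q(\alpha)$ in probability.*

**PROOF.** We use the notation of section 5, regarding $S$ and $T$ as functions of the labels, with $T=0$ where $V=0$. Let $(Y_s)$ be the chain started at $Y_0=y$. Define $t_0$ by $\theta(t_0)=\epsilon_0=n^{-q+\eta}$, so that $t_0\le2\epsilon_0$.

*Large odds persist.* W.o.p. the chain makes at most $4n^{1-q+\eta}$ reversals by time $t_0$. The sequence of reversals is independent of the sample. Given this sequence, each intermediate sample has a law $\Pr^K$ to which Lemma 2 applies. The odds of a label that is never reversed therefore change by a relative amount $\tilde O(n^{1/2-q+\eta})$, which is at most $n^{-3\eta}$. By (11), w.o.p.

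$$T(Y_s)\ge T(Y_0)-\Delta\quad\text{for all }s\le t_0, \tag{19}$$

where

$$\Delta=\sum_iW(r_i)\big(n^{-3\eta}+1\{i\text{ is reversed by time }t_0\}\big).$$

By (12), $E\Delta\le(n^{-3\eta}+t_0)n^\eta\to0$.

*The sign of the slope decides.* If $S>0$, then $\hat\beta<\infty$. For the converse, fix $\delta>0$ and apply Lemma 8 with $F=\mathcal NV$, $t=t_0$ and

$$A=\{y:\ V(y)>0,\ S\le-\delta a,\ T\le\bar T\}.$$

By (16), $B$ is the set where $P_\theta>V$ for some $\theta\le\epsilon_0$. Averaging over the inputs gives

$$\delta\Pr_0(y\in A\cap B)\le E\big[S_+/a;\ Y\text{ visits }A\text{ by time }t_0\big]+o(1).$$

By Lemma 6 we may replace $S_+/a$ by $(T(Y_0)-\bar T)_+$ at a cost $o(1)$. When (19) holds and the chain visits $A$, this quantity is at most $\Delta$. Hence $\Pr_0(y\in A\cap B)\to0$. Together with (18), this shows that $\Pr_0(y\in A,\ \hat\beta<\infty)\to0$.

Lemma 6 also gives

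$$\limsup\Pr_0(S\le0,\ y\notin A)\le\Pr(-\delta\le Z\le0).$$

Letting $\delta\to0$, we see that the events $\{\hat\beta=\infty\}$ and $\{S<0\}$ differ by probability $o(1)$. The first claim follows from (15).

*The size of a finite optimum.* By (18), $\hat\beta\ge(q-2\eta)\log n$ with probability tending to one. For the upper bound put $g=\min(T,n^{4\eta})-\bar T$, so that $|g|\le n^{4\eta}$. Since $E(T-n^{4\eta})_+\le n^{-4\eta}ET^2\to0$, Lemma 6 gives

$$\|\mathcal NV-aVg\|_1=o(a). \tag{20}$$

Let $s\le t_1=n^{-q-5\eta}$. By (17),

$$E[(gk)(Y_s)]-E[(gk)(Y_0)]\to0,$$

uniformly in $s$ and in functions $k$ of the inputs and labels with $|k|\le1$. The one-sided bound (19) also holds for $g$. Combined with the case $k=1$, it gives $E|g(Y_s)-g(Y_0)|\to0$. Therefore

$$\|e^{s\mathcal N}(Vg)-Vg\|_1=\sup_kE\big[g(Y_0)k(Y_s)-(gk)(Y_0)\big]\to0.$$

By (20), $\|e^{s\mathcal N}\mathcal NV-\mathcal NV\|_1=o(a)$ uniformly in $s\le t_1$. Inserting this in (16) yields

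$$E\big|P_{\theta(t_1)}/V-1-t_1S\big|=o(t_1a).$$

Now $t_1a=n^{-5\eta+o(1)}$, and $Z$ has no atom at zero. On the event $S>0$ we thus have $P_{\theta(t_1)}/V>1+n^{-6\eta}$, except with probability $o(1)$. By (17) and Markov's inequality, with probability tending to one no $\theta\le n^{-q-7\eta}$ achieves this value. Hence a finite $\hat\beta$ is at most $(q+7\eta)\log n$, except with probability $o(1)$. Since $\eta$ can be taken arbitrarily small, the proof is complete. □

## 8. Discussion

The overlap $q$ is usually regarded as a measure of predictive accuracy, since the Gibbs algorithm has limiting error $e_g=\pi^{-1}\arccos q$. We have found that it is also an exponent and a probability. For $\alpha>\alpha_c$, Theorem 2 gives an exact relation between compression and prediction:

$$\Pr_0(\text{zero temperature gives the shortest code})\to\cos(\pi e_g).$$

With four examples per weight, for instance, $q\approx0.90$. In the limit, one realizable sample in ten then prefers a positive temperature, and about $n^{0.10}$ random exceptions can be detected. For large $\alpha$, (2) gives $1-q\approx1.9/\alpha^2$, so the average-case conclusion of Meir & Merhav is recovered for typical samples as $\alpha\to\infty$. At finite $\alpha>\alpha_c$, a finite $\hat\beta$ is not by itself reliable evidence of unrealizability, whereas a saving $\Gamma$ of order $\log n$ is.

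Several questions remain. For $\alpha<\alpha_c$ the limiting odds have finite variance, and we expect $\Pr_0(\hat\beta=\infty)\to1/2$. We have not proved this: the correlations between the odds may then contribute at leading order, and Lemma 5 only bounds them. We have also not determined the factors $n^{o(1)}$ in the threshold, which matter at moderate $n$. Finally, our exceptions are independent of the visible inputs, and the test of Lemma 7 relies on the few that lie far from the decision boundary. Exceptions confined near the boundary should be harder to detect.

## Appendix A

We prove Lemma 1. Put $\zeta=2e^{\ell^3-\ell^4/2}$ and

$$F_x(s)=\nu\big((w-m)\cdot x>-s\big),$$

which is nondecreasing in $s$. By (3), $\|w-m\|$ is within $\ell^2+1$ of $\sigma\sqrt d$ outside a set of $\nu$-measure $\zeta$. For $|s|\le3\ell$, the function $\Phi(s/\sigma)$ is at least $e^{-C\ell^2}$ and has logarithmic derivative $O(\ell)$. In this range, therefore,

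$$\bar F(s):=E_xF_x(s)=\int\Phi\big(s\sqrt d/\|w-m\|\big)\,d\nu(w)\simeq\Phi(s/\sigma).$$

Fix such an $s$. By Markov's inequality, the set $\{x:F_x(s)\le(1+1/d)\bar F(s)\}$ has probability at least $1/(d+1)$. Since $F_x\le1$, the set $\{x:F_x(s)\ge(1-1/d)\bar F(s)\}$ has probability at least $\bar F(s)/d$. Both probabilities exceed $e^{-C\ell^2}$. By Gaussian concentration, $x$ is w.o.p. within distance $\ell^2/\sqrt d$ of a point of each set.

Put $\delta=\ell^4/\sqrt d$. Whenever $\|x-x'\|\le\ell^2/\sqrt d$, (3) gives $\nu(|(w-m)\cdot(x-x')|>\delta)\le\zeta$. Thus w.o.p.

$$F_x(s-\delta)\le(1+1/d)\bar F(s)+\zeta,\qquad F_x(s+\delta)\ge(1-1/d)\bar F(s)-\zeta.$$

Apply this at all multiples of $\delta$ in $[-3\ell,3\ell]$. By monotonicity, w.o.p. $F_x(s)\simeq\Phi(s/\sigma)$ simultaneously for all $|s|\le2\ell$. The variable $m\cdot x$ is normal with bounded variance, so $|m\cdot x|\le\ell$ w.o.p., and we may take $s=m\cdot x+t$. Replacing $x$ by $-x$ gives the other sign. □

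## Appendix B

We prove Lemma 8. Let $\Pi=e^{(t/N)\mathcal N}$, a symmetric Markov matrix. By convergence of Riemann sums, we can choose $N$ so that every $y\in B$ has $\sum_{j\le k}\Pi^jF(y)>0$ for some $k\le N$. Define

$$M_0=0,\qquad M_{k+1}=(F+\Pi M_k)_+,\qquad H_k=(F+\Pi M_k)_-.$$

By induction, $M_k$ is nondecreasing in $k$, $H_k$ is nonincreasing, and $F+\Pi M_k\ge\sum_{j\le k}\Pi^jF$. In particular $H_N=0$ on $B$, while $H_0=F_-$. The increments $D_k=M_{k+1}-M_k\ge0$ satisfy $D_0=F_+$ and

$$D_k+(H_{k-1}-H_k)=\Pi D_{k-1}.$$

Let $\psi_j(y)$ be the probability that the discrete chain $\Pi$, started at $y$, visits $A$ within $j$ steps. Then $\psi_j\ge1_A$, $\psi_{j+1}\ge\Pi\psi_j$ and $\psi_N\le\psi$. Taking the inner product of the last identity with $\psi_{N-k}$ gives

$$\langle D_k,\psi_{N-k}\rangle+\sum_{y\in A}(H_{k-1}-H_k)(y)\le\langle D_{k-1},\psi_{N-k+1}\rangle.$$

Summing over $k=1,\dots,N$, we obtain $\sum_{y\in A}(H_0-H_N)(y)\le\langle F_+,\psi\rangle$. The summands are nonnegative and equal $F_-$ on $B$. □
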